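# The cost of unknown opponents in pairwise comparison models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular pairwise comparison models, each latent score can be estimated as accurately as if the scores of all opponents were known. We ask whether this oracle property follows from log-concavity alone, and answer the question for paired cardinal models with arbitrary symmetric log-concave noise. On expander graphs, the minimax risk is always within a constant factor of the oracle risk. On Erdős–Rényi graphs with $np\gg\log n$, the ratio of the two risks tends to one if and only if an explicit tail index of the noise tends to zero. When the noise density has a jump, the risk has order $(np)^{-2}$ and the ratio converges to a constant $\kappa\in(1,\pi^2/6]$. This constant is the same for every such density and every edge probability. The proofs use order properties of the posterior in place of the Fisher information matrix, which may not exist.

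## 1 Introduction

Many rankings are built from comparisons of two subjects at a time, such as matches in sports, preference judgments in psychometrics, and offset measurements between clocks. The standard description goes back to Thurstone (1927) and Bradley and Terry (1952). Each subject has a latent score, and the law of an outcome depends on a difference of scores. Han, Xu and Chen (2023) placed binary, ordinal and cardinal models in one framework, whose main structural requirements are symmetry and log-concavity.

Inference with a diverging number of subjects is best understood in the Bradley–Terry (BT) model. There the maximum likelihood estimator (MLE) is asymptotically normal on complete graphs (Simons and Yao, 1999), on sparse random graphs (Han et al., 2020; Gao et al., 2023), and on general graphs under a balancing condition (Han, Luo and Xu, 2026). Han, Tang and Xu (2024) proved asymptotic normality in the general framework. Their variance for subject $i$ is the reciprocal of the Fisher information in the comparisons involving $i$. An oracle who knew all other scores would have the same variance.

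Besides log-concavity, their theorem requires a subgaussian score function and a log-likelihood with curvature bounded above and below. For cardinal outcomes this excludes logistic noise, Laplace noise and all bounded noise. Least squares covers these cases (Singh et al., 2024), but at degree $d$ its mean squared error is at least of order $1/d$. An oracle facing uniform noise attains order $1/d^2$.

Such nonregular problems have a classical theory in fixed dimension (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Recent work treats random-design regression with uniform noise (Yi and Neykov, 2024) and adaptation to unknown noise (Compton and Valiant, 2025; Compton and Schramm, 2026). We know of no work on the following question: *when does it cost nothing not to know one's opponents, and what is the cost otherwise?*

We make three contributions, which Table 1 compares with earlier results.

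- For every symmetric log-concave noise, the oracle rate is attainable on expander graphs. The constant does not depend on the noise, and no logarithmic factor is lost.
- We give a necessary and sufficient condition for attaining the oracle constant, and prove asymptotic normality under it. Finite Fisher information is sufficient but not necessary. Strict log-concavity is not sufficient.
- For discontinuous noise densities we identify the limiting cost. It is one universal number, given by an estimation problem on a Poisson tree.

| Results | Outcomes | Estimator | Conclusion |
|---|---|---|---|
| Shah et al. (2016) | Gaussian cardinal | least squares | minimax rate |
| Singh et al. (2024) | cardinal, finite variance | least squares | normality |
| Han, Tang and Xu (2024) | general, bounded curvature | MLE | normality, oracle variance |
| Han, Luo and Xu (2026) | BT | MLE | normality on general graphs |
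| This work | cardinal, symmetric log-concave | Pitman | minimax rate, criterion for the oracle variance, limiting cost for jumps |

*Table 1: Results for a diverging number of subjects.*

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. Section 5 derives the limiting cost from four lemmas, and Section 6 lists open points. The appendices contain all remaining proofs.

## 2 General paired cardinal models

Let $\mathcal G=([n],\mathcal E)$ be a connected simple graph with degrees $d_1,\dots,d_n$. Write $\nabla_{ij}v=v_i-v_j$, and let $\Pi$ be the orthogonal projection onto vectors with zero sum. The score vector satisfies $\Pi u^*=u^*$ and is otherwise unrestricted.

**Definition 1 (General paired cardinal model).** For each edge we observe
$$X_{ij}=u_i^*-u_j^*+\varepsilon_{ij},\qquad \varepsilon_{ji}=-\varepsilon_{ij}.$$
The noise is independent across edges and has a known, even, log-concave density $\varphi$, with distribution function $F$.

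This is the parameterization $f(x;y)=\varphi(x-y)$ in the notation of Han, Tang and Xu (2024), except that $\varphi$ may have zeros, kinks and flat pieces.

The *minimax risk* and the *oracle risk* are
$$R(\mathcal G)=\inf_T\sup_{u^*}\frac1n\mathbb E\|T-u^*\|^2,\qquad r(\mathcal G)=\frac1n\sum_i r_{d_i},$$
where $r_N$ is the minimax mean squared error for a location parameter from $N$ observations with noise $\varphi$. Both risks are conditional on the graph.

The likelihood ratio at $u^*+h$ is
$$L(h)=\prod_{e\in\mathcal E}\frac{\varphi(\varepsilon_e-\nabla_eh)}{\varphi(\varepsilon_e)}.$$
The MLE need not be unique, so we use the Pitman estimator $\widehat u$, the posterior mean under the flat prior on zero-sum vectors.

We recall some classical facts (Pitman, 1939; Kiefer, 1957). Conditionally on its class modulo gradients, $\varepsilon$ is distributed as $\varepsilon-\nabla h$, where $h$ has density proportional to $L$. The error $\widehat u-u^*$ is a function of $\varepsilon$ with conditional mean zero, and $\widehat u$ is minimax.

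Call an estimator $T$ *equivariant* if adding $\nabla v$ to the data adds $v$ to $T$, up to a common shift. For such $T$, possibly randomized, and any matrix $P$ with $P\mathbf 1=0$,
$$\mathbb E\|P(T-u^*)\|^2=\mathbb E\|P(\widehat u-u^*)\|^2+\mathbb E\|P(T-\widehat u)\|^2.\tag{2.1}$$
The analogous facts hold for a single location parameter.

**Definition 2 (Expander).** A graph is a $(d,\gamma)$-expander, with $d\ge1$ and $\gamma>0$, if all degrees are at most $2d$ and at least $\gamma d|S|$ edges leave each set $S$ with $|S|\le n/2$.

## 3 Main results

The role of the standard error is played by the Hellinger scale (Le Cam, 1973). Define $\Lambda$ and $\delta_d>0$ by
$$\Lambda(t)=-\log\int\sqrt{\varphi(x)\varphi(x-t)}\,dx,\qquad d\,\Lambda(\delta_d)=\frac18 .$$
If $\varphi$ has finite Fisher information $I$, then $\delta_d^2\sim1/(dI)$. We usually write $\delta$ for $\delta_d$.

**Theorem 1 (Minimax rate).** *On a $(d,\gamma)$-expander, for every $q\ge1$,*
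$$\frac1n\sum_i\mathbb E|\widehat u_i-u_i^*|^q\le C_{\gamma,q}\,\delta^q .$$
*Moreover,*
$$\frac{\delta^2}{4}\le r(\mathcal G)\le\Big(1-\frac1n\Big)^{-2}R(\mathcal G)\le C_\gamma\,\delta^2 .$$
*The constants do not depend on $\varphi$, $n$ or $d$.*

For sharp constants we use random graphs, including the complete graph.

**Assumption 1.** The density $\varphi$ is fixed, $\mathcal G$ is an Erdős–Rényi graph with edge probability $p=p_n\in(0,1]$, and $d=np$ satisfies $d/\log n\to\infty$.

Call $\mathcal G$ *typical* if it is a $(d,1/4)$-expander and $|d_i/d-1|\le(\log n/d)^{1/4}$ for all $i$. By Chernoff and union bounds, this event $\mathcal T$ has probability tending to one.

Define the tail index
$$\chi_d=d\,\delta_d\,\varphi(x_d),\qquad x_d=F^{-1}(1/d).$$
The smallest of $d$ noise variables fluctuates on the scale $1/\{d\varphi(x_d)\}$. Thus $\chi_d$ compares the best attainable error with the error of an estimate based on one extreme outcome.

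**Theorem 2 (Oracle property).** *Under Assumption 1, $R(\mathcal G)/r(\mathcal G)\to1$ in probability if and only if $\chi_d\to0$. More precisely:*

*(a) If $\chi_d\to0$, then $R(\mathcal G)/\delta^2\to1$ and $r(\mathcal G)/\delta^2\to1$ in probability. For any fixed finite set of subjects, the variables $(\widehat u_i-u_i^*)/\delta$ converge in law to independent standard normals.*

*(b) Along any subsequence on which $\chi_d$ is bounded away from zero, there is $c_0>0$ such that $R(\mathcal G)\ge(1+c_0)\,r(\mathcal G)$ for all large $n$ and all typical graphs.*

The limiting cost for discontinuous densities is described by the following problem.

**Definition 3 (Tree experiment).** Let $k\ge1$, and let $\nu$ be a probability measure supported in $[-c/4,c/4]$. Grow a Galton–Watson tree with Poisson($c$) offspring to depth $k$. Give its vertices independent scores with law $\nu$, and compare the ends of each edge once, with noise uniform on $[-c/2,c/2]$. We observe the tree, the outcomes and the scores at depth $k$. Let $\tau_k(\nu)$ be the Bayes mean squared error for the score of the root.

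Section 5 shows that $\tau_k(\nu)$ does not depend on the choice of $c$. Put
$$\kappa=2\sup_{k,\nu}\tau_k(\nu),$$
where $\nu$ ranges over all compactly supported laws.

**Theorem 3 (Universal cost).** *Suppose Assumption 1 holds and $\varphi$ has a jump of height $\lambda>0$ at the ends of its support. Then, in probability,*
$$(\lambda d)^2R(\mathcal G)\to\frac\kappa2,\qquad(\lambda d)^2r(\mathcal G)\to\frac12 .$$
*The constant satisfies $1<\kappa\le\pi^2/6$.*

**Remark 1.** The posterior is a conditional sampling distribution, so equal-tailed posterior intervals for $u_i^*$ have exact coverage (Pitman, 1939). Theorem 1 shows that their expected length, averaged over subjects, is $O(\delta)$.

## 4 Examples

Assumption 1 is in force, and statements about $R(\mathcal G)$ hold in probability.

**Example 1 (Finite Fisher information).** By the Cauchy–Schwarz inequality,
$$\varphi(x_d)^2\le\frac1d\int_{-\infty}^{x_d}\frac{(\varphi')^2}{\varphi}=o(1/d).$$
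Hence $\chi_d\to0$ and $\sqrt{dI}\,(\widehat u_i-u_i^*)\to\mathcal N(0,1)$. The variance is $3/d$ for standard logistic noise and $1/d$ for standard Laplace noise.

**Example 2 (Beta noise).** Let $\varphi(x)\propto(1-x^2)^{\alpha-1}$ on $(-1,1)$, with $\alpha\ge1$. Then $d\varphi(x_d)\asymp d^{1/\alpha}$. Direct integration shows that, as $t\downarrow0$, $\Lambda(t)$ has order $t^\alpha$ for $\alpha<2$, order $t^2\log(1/t)$ for $\alpha=2$, and order $t^2$ for $\alpha>2$.

The oracle property therefore holds exactly when $\alpha\ge2$. For $\alpha<2$ the risk has order $d^{-2/\alpha}$. At $\alpha=2$ the Fisher information is infinite, but $\chi_d\asymp(\log d)^{-1/2}$ and $R(\mathcal G)\sim2/(3d\log d)$.

**Example 3 (Uniform and truncated noise).** Suppose $\varphi$ has a jump of height $\lambda$. On its support, $\sqrt\varphi$ is uniformly continuous and of bounded variation. So the overlap of the supports of $\varphi$ and $\varphi(\cdot-t)$ contributes only $o(t)$ to their squared Hellinger distance, and
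$$\Lambda(t)\sim\lambda t,\qquad \lambda d\delta_d\to\tfrac18,\qquad\chi_d\to\tfrac18 .\tag{4.1}$$
For uniform noise on $[-1,1]$, the oracle, minimax and least squares risks are asymptotic to $2/d^2$, $2\kappa/d^2$ and $1/(3d)$. Every symmetrically truncated normal density has the same ratio $\kappa$.

**Example 4 (A positive, strictly log-concave density).** Consider
$$\varphi(x)\propto\exp\Big\{-x^2-\sum_kA_k(|x|-b_k)_+^4\Big\},\qquad b_k\uparrow\infty .$$
For fixed $d$, the index $\chi_d$ is continuous under $L^1$ convergence of even log-concave densities.

Suppose the first $k-1$ terms and $b_k$ have been chosen. Letting $A_k\to\infty$ truncates the current density at $\pm b_k$. By (4.1), we can choose an integer $n_k>n_{k-1}$, and then $A_k$, so that $\chi_{n_k}>1/9$. A large enough $b_{k+1}$ ensures that later terms preserve all inequalities obtained so far.

The resulting density is positive, three times continuously differentiable and strictly log-concave. Yet the oracle property fails on the complete graphs with $n_k$ vertices.

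## 5 Proof of Theorem 3

Revealing scores gives a lower bound. For the upper bound we show that the revealed scores are not needed. This plan follows Mossel, Neeman and Sly (2016), and the use of side information to make a boundary irrelevant follows Kanade et al. (2016) and Abbe et al. (2021). Those papers study sparse block models. Here we first need a reduction that makes even the complete graph locally a tree.

Multiply all scores and outcomes by $\lambda d$. The noise density $\varphi_d$ now has support $[-b,b]$ with $b\asymp d$, and on this interval $1/d=\varphi_d(\pm b)\le\varphi_d\le C/d$. Also, $\log\varphi_d$ varies by $o(1)$, uniformly over subintervals of any fixed length.

Fix $c$. Call an edge *extreme* if $|X_e|>b-c/2$, and define its *folded outcome* as $X_e-\operatorname{sgn}(X_e)(b-c/2)$. If the score difference $\Delta$ satisfies $|\Delta|\le c/2$, the folded outcome has sub-probability density
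$$\frac{1+o(1)}d\,\mathbb I\{|x-\Delta|\le c/2\},\tag{5.1}$$
uniformly in $x$ and $\Delta$. So the extreme edges approximately form a sparse random subgraph with uniform noise.

For uniform noise the reduction is exact. An edge is extreme with probability $c/(2b)$, its folded outcome is uniform, and the likelihood of a non-extreme outcome does not depend on $\Delta$. Apply this to the tree experiment with parameter $c'>c$. The extreme component of the root is the tree experiment with parameter $c$, and the remaining data do not affect the posterior of the root. Hence $\tau_k(\nu)$ does not depend on $c$.

The next four lemmas are proved in Appendix B.

**Lemma 1.** *In the tree experiment, let $\nu$ be $\mathcal N(0,\sigma^2)$ conditioned on $[-c/4,c/4]$. Hiding the scores at depth $k$ increases the Bayes risk by at most $\sigma^2/k$.*

**Lemma 2.** *Consider deterministic graphs whose degrees are all $(1+o(1))d$, with $d\to\infty$. In the rescaled model, let $B_i(\nu)$ be the Bayes risk for score $i$ when the scores are independent with law $\nu$. The following hold uniformly in $i$.*

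1. *For fixed $k$ and compactly supported $\nu$, $B_i(\nu)\ge\tau_k(\nu)-o(1)$. For $k=1$ this holds even if all other scores are known.*
2. *For fixed $\sigma$, $B_i(\mathcal N(0,\sigma^2))\le\kappa/2+o(1)$.*

The third lemma holds for every $\varphi$ under Assumption 1, and is stated in the original units. Fix $\beta\in(0,1/2)$, and put $m=n-\lceil\beta n\rceil$ and $V=[m]$. Let $\mathcal G_V$ be the induced subgraph. Let $\Pi_V$ restrict a vector to $V$ and center it. Write $\bar R=\mathbb E[R(\mathcal G);\mathcal T]$.

**Lemma 3.** *There are an event $\mathcal A$ with $\mathbb P(\mathcal A)\to1$ and an equivariant estimator $\widetilde u$, both determined by the data outside $\mathcal G_V$, with the following properties. Given $\mathcal A$, the vector $\eta=\Pi_V(\widetilde u-u^*)/\delta$ is exchangeable and $\mathbb E\eta_1^4\le C_\beta$. For every equivariant estimator $T$ of the scores in $V$,*
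$$\bar R+\frac1m\mathbb E\big[\|\Pi_V(T-\widehat u)\|^2;\mathcal T\cap\mathcal A\big]\le\frac1m\mathbb E\big[\|\Pi_V(T-u^*)\|^2\mid\mathcal A\big]+o(\delta^2).\tag{5.2}$$

**Lemma 4.** *Let $\eta\in\mathbb R^m$ be exchangeable, with zero sum and $\mathbb E\eta_1^4\le A$. Let $Z$ be an independent standard Gaussian vector. Then $\eta+\sigma Z$ can be coupled with a standard Gaussian vector $Z'$ so that*
$$\frac1m\mathbb E\|\eta+\sigma Z-\sigma Z'\|^2\le C(1+A)\sigma^{-2/3}.$$

**Lower bound.** Under the prior $\nu$, estimate the uncentered scores by $\widehat u$ plus the mean of $\nu$. This gives
$$\frac1n\sum_iB_i(\nu)\le(\lambda d)^2R(\mathcal G)+\frac{\operatorname{Var}(\nu)}n .$$
By Lemma 2, $\liminf(\lambda d)^2R(\mathcal G)\ge\kappa/2$ along every sequence of typical graphs.

**Upper bound.** Condition on $\mathcal A$, and rescale by $\lambda d'$, where $d'=mp\sim(1-\beta)d$. For $Y\in\mathbb R^V$, let $M(Y)$ be the mean of the density proportional to
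$$\exp\{-\|v-Y\|^2/(2\sigma^2)\}\prod_{e\in\mathcal G_V}\varphi_{d'}(X_e-\nabla_ev).$$
A log-concave perturbation of $\mathcal N(Y,\sigma^2I)$ has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976). The Jacobian of $M$ is this covariance divided by $\sigma^2$, so $M$ is 1-Lipschitz. It also commutes with common shifts.

Take $T=M(\widetilde u_V+\sigma Z)$, which is equivariant. By (4.1), the rescaled pilot error $\eta'=\lambda d'\delta\eta$ has bounded fourth moments. Apply Lemma 4 to $\eta'$, choosing $Z'$ independent of $\mathcal G_V$ and its noise. Then
$$\|\Pi_V(T-u^*)\|\le\|M(u_V^*+\sigma Z')-u_V^*\|+\|\eta'+\sigma Z-\sigma Z'\|.$$
Subtracting $\nabla(u_V^*+\sigma Z')$ from the outcomes produces comparison data with scores $-\sigma Z'$. So the first vector on the right has exactly the law of the Bayes error under the prior $\mathcal N(0,\sigma^2I)$.

Lemma 2 applies when $\mathcal G_V$ is typical, and otherwise each Bayes risk is at most $\sigma^2$. By (5.2),
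$$\limsup\,(\lambda d')^2\bar R\le\big(\sqrt{\kappa/2}+C_\beta\sigma^{-1/3}\big)^2 .$$
Let $\sigma\to\infty$ and then $\beta\to0$. This bound in mean matches the lower bound on $\mathcal T$, so $(\lambda d)^2R(\mathcal G)\to\kappa/2$ in probability.

**The oracle risk.** Take $N$ noise variables. The gaps between their extremes and the ends of the support, multiplied by $\lambda N$, converge to independent standard exponentials $E,E'$. Moments converge because $\varphi\ge\lambda$ on its support. The midrange therefore gives
$$\limsup(\lambda N)^2r_N\le\tfrac14\mathbb E(E-E')^2=\tfrac12 .$$
Conversely, Lemma 2 gives $\liminf(\lambda N)^2r_N\ge\tau_1(\nu)$. Let $\nu$ be uniform on $[-c/4,c/4]$ and let $c\to\infty$. The posterior of the root is uniform on an interval whose length converges in law to $E+E'$. By Fatou's lemma, $\liminf\tau_1(\nu)\ge\mathbb E(E+E')^2/12=1/2$.

**Bounds on $\kappa$.** Theorem 2(b) and (4.1) now give $\kappa>1$. For the upper bound we use a variant of the eigenvector method of Saaty (1977). At depth $k$ put $W_w^\pm=e^{\pm u_w}E_w^\pm$, with independent standard exponentials $E_w^\pm$. At smaller depths put
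$$W_v^\pm=\sum_{w\text{ child of }v}e^{\pm X_{vw}-c/2}\,W_w^\pm .$$
The variables $U_v^\pm=e^{\mp u_v}W_v^\pm$ satisfy
$$U_v^\pm=\sum_we^{-(c/2\mp\varepsilon_{vw})}U_w^\pm,\qquad\mathbb EU_v^\pm\le1 .$$
Keep only children with $\varepsilon_{vw}>0$ in $U_v^+$, and only those with $\varepsilon_{vw}<0$ in $U_v^-$. The discarded terms in each sum have total mean at most $e^{-c/2}$. The two remaining sums are independent, and in each the numbers $c/2\mp\varepsilon_{vw}$ form a unit-rate Poisson process on $[0,c/2]$.

The exponential law is a classical fixed point of the limiting recursion (see Durrett and Liggett, 1983). Indeed, for a unit-rate Poisson process $(\xi_j)$ on $[0,\infty)$,
$$\mathbb E\exp\Big(-s\sum_je^{-\xi_j}E_j\Big)=\exp\Big(-\int_0^\infty\frac{se^{-\xi}}{1+se^{-\xi}}\,d\xi\Big)=\frac1{1+s}.$$
By induction from depth $k$ and dominated convergence, $(U_o^+,U_o^-)$ at the root $o$ converges in law to $(E,E')$ as $c\to\infty$.

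Estimate $u_o$ by $\frac12\log(W_o^+/W_o^-)$, projected onto the convex hull of the support of $\nu$. Use any point of that interval if the logarithm is undefined. The error is bounded uniformly in $c$, and projection does not increase it. Therefore
$$\tau_k(\nu)\le\tfrac14\mathbb E\log^2(E/E')=\pi^2/12 .\qquad\blacksquare$$

## 6 Discussion

The oracle property holds when each score is determined by many comparisons of small influence, so that the errors of the opponents average out. When a few extreme comparisons carry a fixed share of the information, the errors of those opponents persist. Theorem 1 shows that they still do not accumulate across an expander.

We have characterized and bounded $\kappa$, but we do not have its numerical value. For Beta noise with $1<\alpha<2$, we prove a strict loss but not convergence of the ratio. Our results concern the Pitman estimator, balanced graphs and a known noise density. We leave the MLE, strongly imbalanced graphs and unknown noise open.

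## Appendix A: Proof of Theorem 1

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\Lambda$ is even and convex, with $\Lambda(0)=0$. Put $D_t=\sqrt{\varphi(\cdot-t\delta)}-\sqrt\varphi$, so that $\|D_t\|_2^2=2(1-e^{-\Lambda(t\delta)})$. Convexity and the triangle inequality give
$$d\Lambda(t\delta)\le\frac{|t|}8\ \ (|t|\le1),\qquad d\Lambda(t\delta)\ge\frac{|t|-1}8,\qquad d\|D_t\|_2^2\le\frac{(1+|t|)^2}4 .\tag{A.1}$$

We use two results of Karlin and Rinott (1980). If probability densities $f,f'$ on $\mathbb R^s$ satisfy
$$f(x)f'(y)\le f(x\wedge y)f'(x\vee y)\quad\text{for all }x,y,\tag{A.2}$$
then $f'$ stochastically dominates $f$. If (A.2) holds with $f'=f$, then nondecreasing functions are nonnegatively correlated under $f$ (the FKG inequality). A product of one-coordinate factors and log-concave functions of differences $x_i-x_j$ satisfies (A.2) with $f'=f$.

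### A.1 Lower bounds

The one-dimensional Pitman estimator $T$ is unbiased with variance $r_N$. If $f_t$ is the sample density at location $t>0$, then
$$t=\int(T-t/2)(f_t-f_0)\le2\sqrt{r_N+t^2/4}\,\|\sqrt{f_t}-\sqrt{f_0}\|_2 .$$
This gives the Hellinger form of the information inequality (Ibragimov and Has'minskii, 1981):
$$r_N\ge\frac{t^2}{8N\Lambda(t)}-\frac{t^2}4 .\tag{A.3}$$
Taking $t=\delta$ and $N\le2d$ yields $r(\mathcal G)\ge\delta^2/4$.

Let $\mathbf e_i$ be the $i$th basis vector and $L_i(t)=L(t\mathbf e_i)$. The error of the oracle's Pitman estimator is $\mu_i=\int tL_i/\int L_i$. The variable
$$\Xi_i=\widehat u_i-u_i^*-(1-1/n)\mu_i$$
is unchanged when a multiple of $\nabla\mathbf e_i$ is added to $\varepsilon$. Given $\varepsilon$ modulo such multiples, $\mu_i$ has mean zero. Hence
$$R(\mathcal G)=(1-1/n)^2\,r(\mathcal G)+\frac1n\sum_i\mathbb E\Xi_i^2 .\tag{A.4}$$

### A.2 A bound for a fixed set

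Constants in the rest of this appendix depend only on $\gamma$ and $q$. Fix $S$ with $1\le s=|S|\le n/2$. Regard $L$ as a function of $g\in\mathbb R^S$, extended by zero, and draw $g$ with density proportional to $L$. We claim that
$$\mathbb P(\|g\|_1\ge K\delta s)\le\exp\{(C-\gamma K/80)s\}.\tag{A.5}$$

Let $I_0=\int\sqrt L$, and let $I_1$ be the same integral over $\{\|g\|_1\ge K\delta s\}$. Integrating $L((g+g_0)/2)\ge\sqrt{L(g)L(g_0)}$ over $g$ gives $\int L\ge2^{-s}\sqrt{\sup L}\,I_0$. So, given $\varepsilon$, the event in (A.5) has probability at most $2^sI_1/I_0$.

Applying expansion to the level sets of $|g|$ gives $\sum_e|\nabla_eg|\ge\gamma d\|g\|_1$. At most $2ds$ edges meet $S$, so (A.1) yields
$$\mathbb E\sqrt{L(g)}=\exp\Big\{-\sum_e\Lambda(\nabla_eg)\Big\}\le\exp\Big\{\frac s4-\frac{\gamma\|g\|_1}{8\delta}\Big\}.$$
Consequently $\mathbb EI_1\le(C\delta)^se^{-\gamma Ks/16}$.

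To bound $I_0$ from below, write $g_i-g_j$ as the average of $2g_i$ and $-2g_j$. Log-concavity on each edge gives $L(g)\ge\prod_{i\in S}L_i(2g_i)^{1/2}$. Thus
$$I_0\ge\prod_{i\in S}z_i,\qquad z_i=\int L_i(2t)^{1/4}\,dt .$$
For $0<t\le\delta$,
$$\mathbb P\{L_i(t)<1/4\}\le4\,\mathbb E\big(\sqrt{L_i(t)}-1\big)^2\le8d_i\Lambda(t)\le2t/\delta .$$
If $L_i(t)\ge1/4$, then $L_i\ge1/4$ on $[0,t]$ and $z_i\ge t/3$. Hence $\mathbb P(z_i<x\delta)\le6x$ for all $x>0$, and $\mathbb E(\delta/z_i)^{1/2}\le C$.

Finner's (1992) inequality states that $\mathbb E\prod Y_i\le\prod(\mathbb EY_i^2)^{1/2}$ for nonnegative functions $Y_i$ of independent variables, each of which enters at most two of the $Y_i$. It gives $\mathbb E(\delta^s/I_0)^{1/4}\le C^s$. By Hölder's inequality,
$$\mathbb E\min\{1,2^sI_1/I_0\}\le\mathbb E(2^sI_1/I_0)^{1/5}\le(2^s\delta^{-s}\mathbb EI_1)^{1/5}\{\mathbb E(\delta^s/I_0)^{1/4}\}^{4/5},$$
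which proves (A.5).

### A.3 Chaining

We now chain over level sets, in the spirit of Han et al. (2020) and Han, Xu and Chen (2023). Draw $h$ from the full density proportional to $L$, modulo constants, and order its entries as $h_{(1)}\ge\dots\ge h_{(n)}$.

Fix $S$, pin one coordinate outside $S$, and condition on $\varepsilon$ and $h_{S^c}$. By (A.2), raising all coordinates outside $S$ to $t=\max_{S^c}h$ stochastically increases $h_S$. Thus $h_S-t\mathbf 1$ is dominated by the vector $g$ in (A.5).

If $h_{(\lceil s/2\rceil)}-h_{(s+1)}\ge2K\delta$, then the set $S$ of the $s$ largest coordinates satisfies $\sum_{i\in S}(h_i-t)_+\ge K\delta s$. A union bound over at most $(en/s)^s$ sets, followed by integration in $K$, gives
$$\|h_{(\lceil s/2\rceil)}-h_{(s+1)}\|_{L^q}\le C\delta\log(en/s).$$

Starting from $j\le n/2$, apply this with $s=\min(2j,\lfloor n/2\rfloor)$, replace $j$ by $s+1$, and repeat. The index $\lfloor n/2\rfloor+1$ is reached in $O(\log(en/j))$ steps, so
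$$\|h_{(j)}-h_{(\lfloor n/2\rfloor+1)}\|_{L^q}\le C\delta\log^2(en/j).$$
The lower half is symmetric. Since $\sum_j\log^{2q}(en/j)\le Cn$, we obtain $\mathbb E\|\Pi h\|_q^q\le Cn\delta^q$. Finally, $\widehat u-u^*=\mathbb E[\Pi h\mid\varepsilon]$, and Jensen's inequality completes the proof. ∎

## Appendix B: Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

Condition on the tree and its outcomes, and put $J=[-c/4,c/4]$. The posterior density of the scores is proportional to
$$\prod_we^{-v_w^2/(2\sigma^2)}\mathbb I_J(v_w)\prod_e\mathbb I\{|X_e-\nabla_ev|\le c/2\}.$$
Tilt it by $\exp(t\sum_wv_w/\sigma^2)$, with $t>0$. The density of $v-t\mathbf 1$ then has the original form, with $J$ moved down by $t$. By (A.2), the tilt raises the mean of the root score $v_o$ by at most $t$. Differentiating at zero gives
$$\sum_w\operatorname{Cov}(v_o,v_w)\le\sigma^2 .\tag{B.1}$$

Let $S_\ell$ be the set of vertices at depth $\ell$, and put $G_\ell(z)=\mathbb E[v_o\mid v_{S_\ell}=z]$. Take two possible values $z,z'$ and let $t=\max_w(z_w'-z_w)_+$. Given $z'$, subtract $t$ from all scores. This lowers the boundary values to $z'-t\mathbf 1\le z$ and shifts each log-concave prior factor downward. By (A.2),
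$$G_\ell(z')\le G_\ell(z)+\max_w(z_w'-z_w)_+ .$$
Taking the infimum of the right side over $z$ extends $G_\ell$ to all of $\mathbb R^{S_\ell}$, and the inequality is preserved.

It follows that $\sum_wz_w-G_\ell(z)$ is nondecreasing. As in Newman (1980), the FKG inequality gives
$$\operatorname{Var}G_\ell=\operatorname{Cov}(v_o,G_\ell)\le\sum_{w\in S_\ell}\operatorname{Cov}(v_o,v_w).$$
By the Markov property, $G_\ell$ is also the conditional mean given all levels from $\ell$ onward. Hence $\operatorname{Var}G_\ell$ is nonincreasing in $\ell$. Summing over $1\le\ell\le k$ and using (B.1), we get $\operatorname{Var}G_k\le\sigma^2/k$. The increase in Bayes risk is the expectation of $\operatorname{Var}G_k$. ∎

### B.2 Proof of Lemma 2

Suppose first that $\nu$ is supported in $[-c/4,c/4]$. By (5.1), up to total variation error $o(1/d)$ per edge, edges are extreme with probability $c/d$, independently of each other and of the scores, and carry uniform folded noise.

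Exploring the extreme edges to depth $k$ from $i$ examines $O_p(d)$ edges and finds $O_p(1)$ vertices. It meets a cycle with probability $o(1)$, and the offspring counts converge to Poisson($c$). So the explored ball, with its scores and folded outcomes, converges in total variation to the tree experiment.

*Part 1.* Let $U$ be the set of explored vertices at depth less than $k$. This set is a function of the data, and $U=\{i\}$ when $k=1$. Reveal all scores outside $U$, which can only lower the risk.

Let $u$ be the true scores, and let $\widehat\nu$ be the posterior of $u_U$ computed in the tree experiment. By (5.1), the actual posterior is proportional to $(1+o(1))Q(v)\,\widehat\nu(dv)$, where $v=u$ outside $U$ and
$$Q(v)=\prod_eq_e,\qquad q_e=\frac{\varphi_d(X_e-\nabla_ev)}{\varphi_d(X_e-\nabla_eu)} .$$
The product runs over the non-extreme edges meeting $U$.

Condition on $u$, the set of extreme edges, and their outcomes. The $q_e$ are then independent, and three estimates hold uniformly in $v$.

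- We have $q_e=1+o(1)$, because $\log\varphi_d$ varies by $o(1)$ on bounded intervals.
- We have $\mathbb Eq_e=1+o(1/d)$, because this is a ratio of two probabilities of being non-extreme.
- We have $\mathbb E|q_e-1|=O(1/d)$, because $\|\varphi_d(\cdot-s)-\varphi_d\|_1\le2|s|\,\|\varphi_d\|_\infty$.

Hence $\mathbb Eq_e^2=1+o(1/d)$. There are at most $2d|U|$ factors, so $\mathbb E(Q(v)-1)^2\to0$ uniformly when $|U|$ is bounded. Thus $\int|Q-1|\,d\widehat\nu\to0$ in probability. The two posteriors are close in total variation and the scores are bounded, so the risk after revealing tends to $\tau_k(\nu)$.

*Part 2.* Let $\nu$ be the truncated normal law in Lemma 1. Apply to the explored ball the posterior mean of the tree experiment with hidden leaves, and use zero when this is undefined. The estimator is bounded by $c/4$. Under $\nu$, its risk is at most $\kappa/2+\sigma^2/k+o(1)$ by Lemma 1.

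Now let the scores $u$ be untruncated normals. Call $j$ *bad* if $|u_j|>c/4$. Resample the bad scores from $\nu$ to obtain $u'$, and use the same noise for both score vectors. The set of bad vertices and their original scores are independent of $u'$.

The ball explored under $u'$ has expected size at most $(1+2c)^k$ for large $n$. The two explorations agree unless this ball contains a bad vertex, or one of its good vertices $j$ is joined to a bad vertex $l$ outside it by an edge that is extreme under $u$. In the second case, $j$ is reached without using the edge $jl$, and $|\varepsilon_{jl}|>b-c-|u_l|$.

Since $\varphi_d\le C/d$, the probability that either case occurs is at most
$$a_c=C(1+2c)^k\,\mathbb E\big[1+c+|u_1|;\ |u_1|>c/4\big].$$
By Cauchy–Schwarz, the risk increases by at most $C(\sigma^2+c^2)\sqrt{a_c}$. This tends to zero as $c\to\infty$. Let $n$, then $c$, and then $k$ tend to infinity. ∎

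### B.3 Proof of Lemma 3

Let $\mathcal G_0$ consist of the edges meeting $V^c$. If $|S|\le n/2$, at least $\beta n|S|/2$ pairs meet $V^c$ and cross the boundary of $S$. To see this, consider separately whether $S$ contains more than half of $V^c$.

By Chernoff and union bounds, the event $\mathcal A$ that $\mathcal G_0$ is a $(d,\beta/4)$-expander has probability tending to one. Let $\widetilde u$ be the Pitman estimator on $\mathcal G_0$. Its error depends only on $\mathcal G_0$ and its noise, so $\eta$ is exchangeable. Theorem 1 bounds its fourth moment.

The vector $\zeta=(\widehat u-u^*)\mathbb I_{\mathcal T}$ is exchangeable and has zero sum. Hence $\mathbb E\zeta_1^2=\bar R=O(\delta^2)$ and $\mathbb E\zeta_1\zeta_2\le0$. The average of $\zeta$ over $V$ therefore has second moment at most $\bar R/m$, and
$$m^{-1}\mathbb E\|\Pi_V\zeta\|^2=\bar R-o(\delta^2).$$
The event $\mathcal A^c$ contributes $o(\delta^2)$, because it depends only on the graph and $R(\mathcal G)\le C\delta^2$ on $\mathcal T$. On $\mathcal T\cap\mathcal A$, apply (2.1) with $P=\Pi_V$. ∎

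### B.4 Proof of Lemma 4

Put $a=\sigma^{1/3}$. Clip the entries of $\eta$ to $[-a/2,a/2]$ and center the result to obtain $\zeta$. Then $\mathbb E\|\eta-\zeta\|^2\le4Am/a^2$.

With $\zeta'$ an independent copy of $\zeta$, the chi-square divergence of $\zeta+\sigma Z$ from $\sigma Z$ equals $\mathbb E\exp(\langle\zeta,\zeta'\rangle/\sigma^2)-1$. By exchangeability we may permute $\zeta'$ uniformly at random. Over this permutation the inner product has mean zero, and a transposition changes it by at most $a^2$.

The Azuma–Hoeffding bound shows that the exponential moment is at most $\exp\{ma^4/(2\sigma^4)\}$. So the Kullback–Leibler divergence is at most $ma^4/(2\sigma^4)$.

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to $\mathcal N(0,\sigma^2I)$ by $2\sigma^2$ times this divergence, which is at most $m\sigma^{-2/3}$. The triangle inequality completes the proof. ∎

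## Appendix C: Proof of Theorem 2

The equivalence follows from parts (a) and (b).

### C.1 Proof of part (a)

**A truncated score.** Put $\theta=\sqrt{\chi_d}\to0$, $y=F^{-1}(\theta/d)$ and $\Omega=[y,-y]$. Fix $K\ge1$. To the left of $x_d$ we have $\varphi\le\theta^2/(d\delta)$. So for large $d$,
$$\frac\theta{2d}\le F(y-K\delta)\le F(y+K\delta)\le\frac{2\theta}d .\tag{C.1}$$

Let $g$ be the average of the one-sided derivatives of $-\log\varphi$. It is odd and nondecreasing. Log-concavity gives $|g|\le\varphi/F$ on the negative half of the support. Hence $\delta|g|\le2\theta$ on $[y-K\delta,-y+K\delta]$.

Let $\psi=\delta g$ on $\Omega$, and extend $\psi$ by its endpoint values outside $\Omega$. Then $\psi$ is odd, does not depend on $K$, and satisfies $|\psi|\le2\theta$. We claim that
$$\sup_{|t|\le K}d\,\big\|D_t-\tfrac t2\psi\sqrt\varphi\big\|_2^2\to0 .\tag{C.2}$$

By (C.1), the complement of $\Omega$ contributes $O(\theta)$. On $\Omega$, put
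$$\ell_t(x)=\log\frac{\varphi(x-t\delta)}{\varphi(x)},\qquad\Gamma=-\ell_K-\ell_{-K}.$$
For $|t|\le K$ we have $|\ell_t|\le2K\theta$, and concavity in $t$ gives $0\le t\psi-\ell_t\le\Gamma\le4K\theta$. Moreover,
$$\int_\Omega(1-e^{-\Gamma/2})\varphi\le\int\Big\{\varphi(x)-\sqrt{\varphi(x-K\delta)\varphi(x+K\delta)}\Big\}dx=\tfrac12\|D_{2K}\|_2^2=O(1/d),$$
because the second integrand is nonnegative. Thus $d\int_\Omega\Gamma^2\varphi=O(\theta)$. Since $\frac12\ell_t\sqrt\varphi=(1+O(\theta))D_t$ on $\Omega$, (C.2) follows.

Taking $t=1$ in (C.2) gives $d\,\mathbb E\psi(\varepsilon)^2\to1$, and then $d\Lambda(t\delta)\to t^2/8$ for each $t$. Apply (A.3) at $t\delta$ and let $t\downarrow0$. This shows that $r(\mathcal G)\ge(1-o(1))\delta^2$ on $\mathcal T$.

Next, expand $\varphi(\cdot-t\delta)=(\sqrt\varphi+D_t)^2$. Use (C.2) for $|t|\le K$, use (A.1) and $|\psi|\le2\theta$ for $|t|>K$, and let $K\to\infty$. Uniformly in $t\in\mathbb R$,
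$$d\,\mathbb E\psi(\varepsilon+t\delta)=t+o(1)(1+t^2),\qquad d\,\mathbb E\psi(\varepsilon+t\delta)^2=1+o(1)(1+t^2).\tag{C.3}$$

**A one-step estimator.** We apply Le Cam's one-step correction to the pilot of Lemma 3, conditionally on $\mathcal A$. For $i\in V$, set
$$T_i=\widetilde u_i+\delta Y_i,\qquad Y_i=\frac nm\sum_{j\in V:\,(i,j)\in\mathcal E}\psi(X_{ij}-\widetilde u_i+\widetilde u_j).$$
Since $\psi$ is odd, $\sum_iY_i=0$ and $\Pi_V(T-u^*)=\delta(\eta+Y)$.

The argument of $\psi$ is $\varepsilon_{ij}+\delta(\eta_j-\eta_i)$. Given $\eta$, the edges in $V$ appear independently with probability $d/n$. By (C.3) and $\sum_j\eta_j=0$,
$$\mathbb E[\eta_i+Y_i\mid\eta]=o(1)\,(1+\eta_i^2+\|\eta\|^2/m),$$
which tends to zero in $L^2$. Similarly, $\operatorname{Var}(Y_i\mid\eta)\to1/(1-\beta)$ in $L^1$.

Now (5.2) gives $\limsup\bar R/\delta^2\le1/(1-\beta)$ for every $\beta$. Together with (A.4) and the lower bound on $r(\mathcal G)$, this proves both risk limits.

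The summands of $Y_i$ are uniformly $o(1)$, and two different sums share at most one edge. By the Lindeberg theorem, any fixed set of coordinates of $\eta+Y$ converges to independent $\mathcal N(0,1/(1-\beta))$ variables.

By (5.2) and exchangeability, each coordinate of $\Pi_V(T-\widehat u)/\delta$ has second moment at most $\beta/(1-\beta)+o(1)$ on $\mathcal T\cap\mathcal A$. The average of $\widehat u-u^*$ over $V$ is $o_p(\delta)$, as shown in Section B.3. Letting $\beta\to0$ proves the normal limit. ∎

### C.2 Proof of part (b)

By (A.4) and Theorem 1, it suffices to bound $\mathbb E\Xi_i^2/\delta^2$ away from zero, uniformly over typical graphs and $i$. It is enough to do so along a further subsequence of any given subsequence. We show that resampling one opponent can move the oracle's estimate by order $\delta$. Below, $c_1,c_2,\dots$ are positive constants that may depend on this subsequence.

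**The tail profile.** Put $\omega_d(z)=d\delta\,\varphi(x_d+\delta z)$. Then
$$\omega_d(0)=\chi_d\ge c_1,\qquad\int_{-\infty}^0\omega_d=1,\qquad\int\big(\sqrt{\omega_d(z+1)}-\sqrt{\omega_d(z)}\big)^2dz\le\tfrac14 .$$
The triangle inequality gives $\int_{-\infty}^j\omega_d\le(1+j/2)^2$ for integers $j\ge0$.

The function $\omega_d$ is nondecreasing up to its center $|x_d|/\delta$, which tends to infinity. By continuity of $\varphi$ at zero, its maximum is at most twice its value one unit before the center. Hence $\omega_d(z)\le C(1+z^2)$.

By Helly's theorem, we may assume that $\omega_d\to\omega$ pointwise. The limit is log-concave, nondecreasing, and at least $c_1$ on $[0,\infty)$. By Fatou's lemma, both integrals above remain finite for $\omega$.

There is no constant $a$ with $\omega(\cdot+1)=a\omega$ almost everywhere. The case $a=1$ contradicts integrability on $(-\infty,0]$. The case $a\ne1$ makes the integral of squared increments infinite, since $\int\omega=\infty$. So we can fix $K>3$ such that $\omega(2-s)$ and $\omega(1-s)$ are not proportional, up to null sets, on $|s|<K$.

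**A compact class of likelihoods.** Let $\mathcal K_A$ be the class of log-concave functions $H$ with
$$A^{-1}\mathbb I\{|s|<K\}\le H(s)\le Ae^{-|s|/A}.$$
Consider $H(s)=\prod\varphi(\varepsilon_l-s\delta)/\varphi(\varepsilon_l)$, with between $d/3$ and $2d$ independent factors. We claim that $\mathbb P(H\in\mathcal K_A)\ge c_2$ for some fixed $A$.

By log-concavity, $\sqrt{H(K)H(-K)}\le1$. Its mean is at least $e^{-2d\Lambda(2K\delta)}$, which is bounded below by (A.1). Also $\mathbb EH(\pm K)\le1$. Thus, for some fixed $A_0$, both $H(K)$ and $H(-K)$ exceed $1/A_0$ with probability bounded below.

Furthermore, $\mathbb P\{H(\pm K')\ge1/e\}\le2e^{-(K'-1)/24}$, which is small for large fixed $K'$. On the remaining event, concavity of $\log H$ gives $H\ge1/A_0$ on $[-K,K]$ and $H(s)\le A_0^{|s|/K}$ everywhere. It also gives $H(s)\le e^{-|s|/K'}$ for $|s|\ge K'$. This proves the claim.

For $H\in\mathcal K_A$ and $z\in[0,3]$, let $M_d(z;H)$ be the mean of the density proportional to $H(s)\omega_d(z-s)$. This family has monotone likelihood ratio, so $M_d$ is nondecreasing in $z$. For large $d$,
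$$\inf_{H\in\mathcal K_A}\{M_d(2;H)-M_d(1;H)\}\ge c_3 .\tag{C.4}$$
Otherwise, Helly's theorem and dominated convergence would give a limit $H$, positive on $(-K,K)$, for which the densities proportional to $H(s)\omega(2-s)$ and $H(s)\omega(1-s)$ have equal means. These densities are stochastically ordered, so they would coincide. That contradicts the choice of $K$.

**Resampling one opponent.** For a neighbor $j$ of $i$, draw $t$ with density proportional to $L_j(t)$, and set $\varepsilon'=\varepsilon-t\nabla\mathbf e_j$. This resamples $\varepsilon$ from its conditional law along a line, so $\varepsilon'$ has the same law as $\varepsilon$. Among the edges at $i$, only $\varepsilon'_{ij}=\varepsilon_{ij}+t$ changes.

Put $z=(\varepsilon_{ij}-x_d)/\delta$ and $z'=z+t/\delta$. Let $H_i(s)$ and $H_j(s)$ be $L_i(s\delta)$ and $L_j(s\delta)$ with the factor for the edge $ij$ removed. Then $z$, $H_i$ and $H_j$ are independent.

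Let $N(\varepsilon)$ count the neighbors $l$ of $i$ with $\varepsilon_{il}\in J=[x_d,x_d+3\delta]$. We have $\mathbb EN\le C$. For a large constant $N_0$, define
$$\mathcal B_j=\{z\in[0,1],\ z'\in[2,3],\ H_i,H_j\in\mathcal K_A,\ N(\varepsilon)\le N_0\}.$$
The first condition has probability at least $c_1/d$. Given it, the conditions on $H_i$, $H_j$ and $N$ hold with probability at least $c_2^2/2$, by Markov's inequality. Given all these, $z'$ has density proportional to $H_j(z'-z)\omega_d(z')$. The bounds on $H_j$ and $\omega_d$ show that its mass on $[2,3]$ is bounded below. Hence $\mathbb P(\mathcal B_j)\ge c_4/d$.

Equivariance of $\widehat u$ gives, on $\mathcal B_j$,
$$\Xi_i(\varepsilon')-\Xi_i(\varepsilon)=\frac tn-\Big(1-\frac1n\Big)\delta\,\{M_d(z';H_i)-M_d(z;H_i)\}.$$
Since $|t|\le3\delta$ there, (C.4) shows that this has absolute value at least $c_3\delta/2$ for large $n$.

On $\mathcal B_j$, both $\varepsilon$ and $\varepsilon'$ have their $ij$ entry in $J$ and satisfy $N\le N_0$. They also have the same law. Therefore
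$$\frac{c_3^2\delta^2}4\sum_j\mathbb P(\mathcal B_j)\le4\sum_j\mathbb E\big[\Xi_i^2;\ \varepsilon_{ij}\in J,\ N\le N_0\big]\le4N_0\,\mathbb E\Xi_i^2 .$$
There are at least $d/2$ neighbors, so $\mathbb E\Xi_i^2\ge c_5\delta^2$. ∎
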